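\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{Limits of Exact Inference on Admissible Sets with Lipschitz Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \textsc{Diona} method of Sabug and Kerrigan uses linear programs with latent variables to enclose the value and derivatives of a sampled function with a Lipschitz Hessian. For Lipschitz functions and Lipschitz gradients, such enclosures can be made exact by convex programming. We show that this ends at the Hessian. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method approximates the width of the exact uncertainty interval within a factor $2^{D^\kappa}$, for any fixed $\kappa$, when the dimension $D$ is part of the input. This holds for noiseless, consistent samples and for both the spectral and the row-sum norm on Hessians, on instances whose Lipschitz bound is nearly tight. For the row-sum norm, every factor below $\sqrt{\pi/2}$ is NP-hard even when all sampled values are zero. For the spectral norm and each $D\geq27$, we give a data set whose exact admissible set of values and derivatives has no semidefinite description of any size. The main tool is a set of polynomially many samples that forces part of the gradient of every admissible function to be bilinear.
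\end{abstract}
\end{frontmatter}

\section{Introduction}

Set membership regression answers a query with every value that the samples and a regularity assumption leave possible. The answer is a guarantee, and its width can guide decisions such as where to sample next. A practical method usually reports an enclosure of the possible values, so it matters how tight a tractable enclosure can be.

At low orders of smoothness, nothing needs to be lost. For Lipschitz functions the exact bounds have a closed form \cite{milanese}. For functions on $\R^D$ with a Lipschitz gradient, prescribed values and gradients can be interpolated exactly when they satisfy one convex quadratic inequality per ordered pair of points \cite{wells,legruyer,taylor}. This leads to convex programs in any dimension \cite{herbert}. At higher orders, Fefferman \cite{fefferman} computes the least norm of a function with prescribed jets within a factor $1+\epsilon$, with the dimension and $\epsilon$ held fixed. Exact interpolation conditions for Lipschitz Hessians are available in one variable \cite{rubbens}.

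Sabug and Kerrigan \cite{diona} recently proposed Direct Inference on Admissible Sets (\textsc{Diona}) for multivariate functions with a Lipschitz Hessian. They link latent values, gradients and Hessians by Taylor inequalities, and project the resulting polyhedron onto the query point. They prove coverage and bound the information radius. One might hope to approach the exact admissible set by adding latent variables, further inequalities, or semidefinite constraints.

This paper gives limits on all such refinements. We prove the following:
\begin{itemize}
\item Approximating the exact width within $2^{D^\kappa}$ is NP-hard in variable dimension $D$, for the spectral and the row-sum norm (Theorem~\ref{thm:width}). The instances are noiseless and have a nearly tight Lipschitz bound. Deciding whether samples are consistent with a given bound is coNP-hard (Corollary~\ref{cor:consistency}).
\item For the row-sum norm, the worst-case information radius is NP-hard to approximate within any factor below $\sqrt{\pi/2}$ (Theorem~\ref{thm:radius}).
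\item For the spectral norm and $D\geq27$, the exact admissible set need not be a projection of the feasible set of any semidefinite program (Theorem~\ref{thm:sdp}). This uses no complexity assumption.
\end{itemize}

The closest hardness results known to us concern polynomials given by their coefficients: the norm of a cubic form or a tensor \cite{nesterov,hillar}, and self-concordance \cite{lim}. They do not settle the regression problem, because samples of a cubic may also be explained by a non-polynomial function with a smaller Lipschitz constant. Our main step, Lemma~\ref{lem:rigid}, rules this out with polynomially many samples. The encoding of a discrete problem by rank-one matrices follows a familiar pattern \cite{gurvits,hillar}. Theorem~\ref{thm:radius} takes its constant from Bri\"et, Regev and Saket \cite{briet}. Theorem~\ref{thm:sdp} uses a theorem of Bodirsky, Kummer and Thom \cite{bodirsky}, which builds on work of Scheiderer \cite{scheiderer}.

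\subsection*{Notation}

The query point is $x'\in\R^D$ and the samples are $(x^{(i)},z^{(i)})$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for coordinate vectors, and $\circ$ for the entrywise product. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|_F$ the Frobenius norm, and
\[
\|A\|_{\infty\to2}=\max_{s\in\{\pm1\}^m}\|As\|.
\]
The \emph{stencil} is the set of points $0$, $\pm e_i$ and $e_i+e_j$ ($i<j$). Values on it determine a quadratic polynomial. The letter $C$ and the constants in $O(\cdot)$ are absolute, and $C$ may change from line to line.

\section{Theoretical Framework}

\subsection{Preliminaries}

Let $\mathcal R$ be any convex region containing $[-5,5]^D$, for example this cube or $\R^D$. For a twice continuously differentiable $u:\mathcal R\to\R$ and $\star\in\{2,\infty\}$, put
\[
[u]_\star=\sup_{x\neq y}\frac{\|\nabla^2u(x)-\nabla^2u(y)\|_\star}{\|x-y\|}.
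\]

\begin{assumption}[Lipschitz Hessian]\label{as:lip}
The unknown function satisfies $[u]_\star\leq L_H$ for a given $L_H>0$.
\end{assumption}

\noindent The choice $\star=2$ is standard in optimisation, while \cite{diona} uses $\star=\infty$.\footnote{We read the matrix $\infty$-norm of \cite{diona} as the induced norm. It dominates the spectral norm on symmetric matrices, so the Taylor bound $L_H\|a\|^3/6$ used there is valid. For the entrywise maximum norm that bound fails, as $(x_1+\dots+x_D)^3$ shows.}

\begin{assumption}[Noiseless sampling]\label{as:data}
The samples satisfy $z^{(i)}=u(x^{(i)})$ for $i=1,\dots,n$.
\end{assumption}

\noindent Lower bounds in this setting also apply to methods that accept a noise bound $\bar\epsilon\geq0$. We call $u$ \emph{admissible} if it satisfies both assumptions, and the data \emph{consistent} if an admissible function exists. The \emph{exact admissible set} and the \emph{exact width} are
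\begin{align*}
\mathcal T^*&=\{(u(x'),\nabla u(x'),\nabla^2u(x')):u\text{ admissible}\},\\
w^*&=\sup\{u_1(x')-u_2(x'):u_1,u_2\text{ admissible}\}.
\end{align*}
Every interval with guaranteed coverage has width at least $w^*$.

\begin{problem}[$K$-tight uncertainty]\label{prob}
Find a polynomial-time algorithm that, given rational $L_H$, $x'$ and consistent rational samples with $w^*<\infty$, returns $w$ with $w^*\leq w\leq Kw^*$.
\end{problem}

\begin{definition}[Semidefinite description]
A set has a \emph{semidefinite description} if it equals $\{\theta:\exists\psi,\ \Xi(\theta,\psi)\succeq0\}$, where $\psi$ is a finite vector of latent variables and $\Xi$ is an affine map into symmetric matrices.
\end{definition}

\noindent This includes all linear and second-order cone formulations with latent variables. We place no limit on the size of $\Xi$ or on how it depends on the data.

\subsection{A family of cubics}

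Let $D=2+2m+k$ and write $x=(a,b,p,q,r)\in\R\times\R\times\R^m\times\R^m\times\R^k$. For a bilinear map $A:\R^m\times\R^m\to\R^k$, define
\[
f_A(x)=a^3+b^3+\tfrac32(a+b)\|r\|^2-3a\|p\|^2-3b\|q\|^2-3r^\top A(p,q).
\]
The property that we shall encode in samples is
\begin{equation}\label{eq:ball}
\|A(p,q)\|^2\leq2\|p\|^2\|q\|^2\quad\text{for all }p,q.
\end{equation}
To any function $u$ we attach the partial gradient
\[
F(p,q)=(F_a,F_b,F_r)(p,q)=-\tfrac13\nabla_{(a,b,r)}u(0,0,p,q,0).
\]
For $u=f_A$ it equals $Q_A(p,q)=(\|p\|^2,\|q\|^2,A(p,q))$. If $[u]_2\leq6(1+\delta)$, then the Jacobian of $F$ is $2(1+\delta)$-Lipschitz in the spectral norm.

\subsection{Probe samples}

Let $\Sigma=\{0,\pm e_1,\dots,\pm e_m\}\subset\R^m$, and let $B$ be its convex hull. A \emph{node} is a pair $(v,v')\in\Sigma\times\Sigma$, identified with the point $(0,0,v,v',0)$. We use the directions
\[
d_a=e_a,\qquad d_b=e_b,\qquad d_l=e_a+2e_b+2e_{r_l}\quad(l=1,\dots,k).
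\]
Each satisfies $f_A(d)=\|d\|^3$ for every $A$. The \emph{probe} at a node in direction $d$ consists of the four points $(v,v')+td$, $t\in\{-1,0,1,2\}$. All probes together contain $O(D^3)$ points, with integer coordinates in $[-4,4]$.

\section{Theoretical properties}

We first describe what the probes force, and then derive the lower bounds. The proofs are collected in the Appendix.

\begin{lemma}[Smoothness of the cubics]\label{lem:cubic}
If \eqref{eq:ball} holds, then $[f_A]_2\leq6$.
\end{lemma}

\textit{Proof.} See Appendix.

\begin{lemma}[Probes determine derivatives]\label{lem:probe}
Let $\delta\geq0$, $[u]_2\leq6(1+\delta)$, and let $A$ be any bilinear map. If $u=f_A$ on the probes at $(v,v')$ in directions $d_a$ and $d_b$, then
\[
\big|F_a(v,v')-\|v\|^2\big|\leq\delta,\qquad\big|F_b(v,v')-\|v'\|^2\big|\leq\delta.
\]
If also $u=f_A$ on the probe in direction $d_l$, then the $l$th entries of $F_r(v,v')$ and $A(v,v')$ differ by at most $10\delta$.
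\end{lemma}

\textit{Proof.} See Appendix.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $0\leq\delta\leq1/81$ and $[u]_2\leq6(1+\delta)$. Suppose that $u=f_A$ on the probes in directions $d_a$ and $d_b$ at all nodes. Then, for all convex combinations $p=\sum\lambda_vv$ and $q=\sum\mu_{v'}v'$ of points of $\Sigma$,
\[
\Big\|F(p,q)-\Big(\|p\|^2,\ \|q\|^2,\ \sum_{v,v'}\lambda_v\mu_{v'}F_r(v,v')\Big)\Big\|\leq70\,\delta^{1/4}.
\]
\end{lemma}

\textit{Proof.} See Appendix.

When $\delta=0$, the component $F_a$ uses all the curvature available in the variable $p$, and $F_b$ does the same in $q$. This leaves $F_r$ affine in each of the two variables on $B\times B$. The Lipschitz bound must also hold in the mixed directions $(p,q)$, and there it imposes \eqref{eq:ball}.

For the row-sum norm, the difficulty is already visible between two points.

\begin{lemma}[Row-sum norm]\label{lem:row}
Write $x=(x_0,p)\in\R\times\R^{D-1}$. Every $u$ satisfies $\|\nabla^2u(e_0)-\nabla^2u(0)\|_{\infty\to2}\leq[u]_\infty$. For a symmetric matrix $A$ with rows $A_i$, the cubic $\phi_A=\frac12x_0p^\top Ap$ satisfies
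\[
[\phi_A]_\infty=\max\Big\{\|A\|_{\infty\to2},\ \max_i\big(\|A_i\|_1^2+\|A_i\|^2\big)^{1/2}\Big\}.
\]
\end{lemma}

\textit{Proof.} See Appendix.

\begin{theorem}[Hardness of the exact width]\label{thm:width}
Fix $\star\in\{2,\infty\}$ and an integer $\kappa\geq1$, and suppose that $\mathrm P\neq\mathrm{NP}$. Then Problem~\ref{prob} has no solution for $K=2^{D^\kappa}$, even if the sample locations contain the stencil and the values come from a cubic $u$ with $[u]_\star<L_H$.

For $K=D^\kappa$, one may further require that $[u]_\star\leq L_H/(1+D^{-c})$ and that all numerators and denominators in the input have magnitude at most $D^c$, where $c$ depends only on $\kappa$.
\end{theorem}

\textit{Proof.} See Appendix.

The stencil shows that the obstruction is not a failure of quadratic interpolation. The second statement shows that it does not rely on numbers of exponential precision.

\begin{corollary}[Hardness of consistency]\label{cor:consistency}
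For either norm and variable $D$, it is coNP-hard to decide whether rational samples are consistent with a given rational $L_H$.
\end{corollary}

\textit{Proof.} See Appendix.

Theorem~\ref{thm:width} uses a bound $L_H$ close to the least consistent one. At the other extreme, all sampled values are zero. Since the function class is convex and symmetric, these data maximise $w^*$ for the given locations, and $w^*/2$ is the worst-case information radius.

\begin{theorem}[Hardness of the information radius]\label{thm:radius}
Let $\star=\infty$, fix $K<\sqrt{\pi/2}$, and suppose that $\mathrm P\neq\mathrm{NP}$. Then Problem~\ref{prob} has no solution, even if $L_H=1$ and all sampled values are zero.
\end{theorem}

\textit{Proof.} See Appendix.

\begin{theorem}[No semidefinite description]\label{thm:sdp}
Let $\star=2$, $L_H=6$ and $D\geq27$. There are a finite consistent data set, with integer locations and rational values, and a query point for which $\mathcal T^*$ has no semidefinite description.
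\end{theorem}

\textit{Proof.} See Appendix.

It follows that, on these locations and the query point, the interpolable collections of values, gradients and Hessians have no semidefinite description either. Otherwise, fixing the sampled values and projecting would describe $\mathcal T^*$.

\section{Conclusions and outlook}

The polyhedron of \textsc{Diona} can be tightened, but the exact and tractable formulations known for Lipschitz functions and gradients have no general counterpart for Hessians. Unless $\mathrm P=\mathrm{NP}$, every polynomial-time method with guaranteed coverage reports an interval that is exponentially too wide on some data. Under the same assumption, the estimate of $L_H$ in \cite{diona} cannot be replaced by the least consistent constant in polynomial time. For the spectral norm and $D\geq27$, semidefinite constraints cannot always give the exact admissible set, whatever their size.

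These are worst-case statements, and they do not concern the performance reported in \cite{diona} in three to eight dimensions. We leave open the least dimension in Theorem~\ref{thm:sdp}, its validity for the row-sum norm, and the best approximation factor for the information radius.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cubic}}
\begin{proof}
Put
\[
Z=\begin{pmatrix}a&-\|r\|/\sqrt2\\-\|r\|/\sqrt2&b\end{pmatrix},\qquad
\eta=\begin{pmatrix}\|p\|\\\|q\|\end{pmatrix}.
\]
Then $\operatorname{tr}Z^3=a^3+b^3+\frac32(a+b)\|r\|^2$ and $\|Z\|_F^2+\|\eta\|^2=\|x\|^2$. By \eqref{eq:ball}, $f_A(x)\leq\operatorname{tr}Z^3-3\eta^\top Z\eta$. Let $\zeta_1,\zeta_2$ be the eigenvalues of $Z$, and $\eta_1,\eta_2$ the coordinates of $\eta$ in an orthonormal eigenbasis. We obtain
\[
f_A(x)\leq\sum_{j=1}^2\operatorname{Re}(\zeta_j+\mathrm i\eta_j)^3\leq\sum_{j=1}^2(\zeta_j^2+\eta_j^2)^{3/2}\leq\|x\|^3.
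\]
Since $f_A$ is odd, $|f_A(x)|\leq\|x\|^3$. A symmetric trilinear form on a Euclidean space attains its norm on the diagonal \cite{banach}. Hence the third derivative of $f_A$ has norm at most $6$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:probe}}
\begin{proof}
For a probe in direction $d$, let $g(t)=(u-f_A)((v,v')+td)$. Along this line, the third divided differences of $u$ are at most $(1+\delta)\|d\|^3$, and those of $f_A$ equal $\|d\|^3$. Those of $g$ are therefore at most $\delta\|d\|^3$. Since $g$ vanishes at $-1,0,1,2$,
\[
g[-1,0,0,1]=-g'(0),\qquad g[0,0,1,2]=\tfrac12g'(0).
\]
Thus $|g'(0)|\leq2\delta\|d\|^3$. For $E=(F-Q_A)(v,v')$, this gives $|E_a|,|E_b|\leq\frac23\delta$. Since $\|d_l\|=3$, the third probe gives $|E_a+2E_b+2E_{r_l}|\leq18\delta$, so $|E_{r_l}|\leq10\delta$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
We may assume $\delta>0$, since the case $\delta=0$ follows by a limit.

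We first treat one block of variables. Let $0<\epsilon\leq1$. Suppose that $G=(G_0,G_1)$, with $G_0$ scalar, has a $2(1+\epsilon)$-Lipschitz Jacobian on $B$, and that $|G_0(v)-\|v\|^2|\leq\epsilon$ on $\Sigma$. We claim that, for every convex combination $p=\sum\lambda_vv$,
\begin{equation}\label{eq:block}
\big|G_0(p)-\|p\|^2\big|\leq7\epsilon,\qquad\Big\|G_1(p)-\sum\lambda_vG_1(v)\Big\|\leq8\sqrt\epsilon.
\end{equation}

Put $\psi(p)=(1+2\epsilon)\|p\|^2-G_0(p)$. For a unit vector $\nu$, the functions $G_0\pm\sqrt\epsilon\,\nu^\top G_1$ have gradients with Lipschitz constant at most $2(1+\epsilon)^{3/2}\leq2(1+2\epsilon)$. Hence both functions $\psi\pm\sqrt\epsilon\,\nu^\top G_1$ are convex, and so is $\psi$.

We have $\psi\leq3\epsilon$ on $\Sigma$, and therefore on $B$. Also $\psi(p)\geq2\psi(0)-\psi(-p)\geq-5\epsilon$. This proves the first bound in \eqref{eq:block}. Jensen's inequality for the two convex functions gives
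\[
\sqrt\epsilon\,\Big|\nu^\top\Big(G_1(p)-\sum\lambda_vG_1(v)\Big)\Big|\leq\sum\lambda_v\psi(v)-\psi(p)\leq8\epsilon,
\]
which proves the second.

Now fix $v'\in\Sigma$. By Lemma~\ref{lem:probe}, we may apply \eqref{eq:block} to $F(\cdot,v')$ with $G_0=F_a$ and $\epsilon=\delta$. This yields
\[
\big|F_b(p,v')-\|v'\|^2\big|\leq9\sqrt\delta,\qquad\Big\|F_r(p,v')-\sum\lambda_vF_r(v,v')\Big\|\leq8\sqrt\delta.
\]
The first inequality lets us apply \eqref{eq:block} to $F(p,\cdot)$, for any $p\in B$, with $G_0=F_b$ and $\epsilon=9\sqrt\delta\in[\delta,1]$. We get
\[
\big|F_b(p,q)-\|q\|^2\big|\leq63\sqrt\delta,\qquad\Big\|F_r(p,q)-\sum\mu_{v'}F_r(p,v')\Big\|\leq24\,\delta^{1/4}.
\]
By symmetry, $|F_a(p,q)-\|p\|^2|\leq63\sqrt\delta$. The total error is at most $134\sqrt\delta+24\delta^{1/4}\leq70\delta^{1/4}$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:row}}
\begin{proof}
For smooth $u$, the number $[u]_\infty$ is the supremum of $|\nabla^3u(x)[e_i,s,v]|$ over points $x$, indices $i$, sign vectors $s$ and unit vectors $v$. By symmetry of the third derivative,
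\[
[u]_\infty=\sup_x\max_i\|\partial_i\nabla^2u(x)\|_{\infty\to2}.
\]
Integration from $0$ to $e_0$ gives the first claim, and mollification near this segment extends it to general $u$. For $\phi_A$, the matrices $\partial_0\nabla^2\phi_A$ and $\partial_i\nabla^2\phi_A$ are
\[
\begin{pmatrix}0&0\\0&A\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},
\]
whose norms are the stated quantities.
\end{proof}

We shall use this lemma together with the estimate
\begin{equation}\label{eq:diff}
\Big|\frac{u(x+he_i+he_j)-u(x+he_i)-u(x+he_j)+u(x)}{h^2}-\partial_i\partial_ju(x)\Big|\leq2h[u]_\infty.
\end{equation}
It holds because the quotient averages $\partial_i\partial_ju$ over points within distance $2h$ of $x$. In the coordinates of Lemma~\ref{lem:row}, put
\[
V=\{0\}\cup\{e_i,\ e_i+e_j:1\leq i\leq j\leq D-1\}.
\]

\subsection*{Proof of Theorem~\ref{thm:width}}
\begin{proof}
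Let $M$ be a nonnegative integer matrix with $m$ columns and all row sums equal to $4$. Call $M$ \emph{solvable} if $Ms=0$ for some $s\in\{\pm1\}^m$. Deciding this is the positive two-in-four satisfiability problem, which is NP-complete by Schaefer's theorem \cite{schaefer}. After deleting repeated rows and adding zero columns, we may assume that $m\geq9$ is a square and that $M$ has at most $m^4$ rows. The entries of $Ms$ are always even integers.

Let $h=\delta=(KD)^{-c_0}$, where $D$ is the dimension specified below and $c_0$ is a sufficiently large absolute integer. For each norm we construct consistent data and a number $w_0$ such that
\begin{equation}\label{eq:gap}
w^*\geq w_0\ \text{ if $M$ is unsolvable},\qquad w^*<w_0/K\ \text{ if $M$ is solvable}.
\end{equation}
A solution of Problem~\ref{prob} then decides solvability by comparing $w$ with $w_0$.

\medskip\noindent\emph{Spectral norm: the instance.}
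Let $N$ be the linear map sending an $m\times m$ matrix $X$ to the list of all $X_{ij}-X_{ji}$ ($i<j$), all $X_{ii}-X_{11}$, and all entries of $MX$. Then $\|N\|_F^2\leq20m^5$. Put $\beta=1/(20m^5)$ and $S=I-\beta N^\top N$. Since $0\preceq S\preceq I$,
\begin{equation}\label{eq:S}
\|S(X)\|_F^2\leq\|X\|_F^2-\beta\|N(X)\|^2.
\end{equation}
Take $k=2m^2+1$, $D=2+2m+k$, and
\[
A_\tau(p,q)=\big(S(pq^\top),\ S(pq^\top),\ \tau p_1q_1\big).
\]
Then $f_{A_\tau}=f_{A_0}-3\tau r_kp_1q_1$. The map $A_0$ satisfies \eqref{eq:ball}, so $[f_{A_0}]_2\leq6$.

Sample $f_{A_0}$ on the stencil and at all probe points with $r_kp_1q_1=0$. Every $f_{A_\tau}$ fits these samples. The only incomplete probes are those in direction $d_k$ at the four nodes $(\pm e_1,\pm e_1)$. Set
\[
L_H=6(1+\delta),\qquad x'=(e_1,e_1)+he_{r_k},\qquad\tau_0=\frac{\beta}{9m^2},\qquad w_0=6\tau_0h.
\]

\noindent\emph{Spectral norm: the unsolvable case.}
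Put $\epsilon=1/(9m^2)$. We claim that $\|N(pq^\top)\|>\epsilon$ for all unit vectors $p,q$. Suppose not, and choose the sign of $q$ so that $p^\top q\geq0$. With $X=pq^\top$,
\[
\|p-q\|^2\leq2-2(p^\top q)^2=\|X-X^\top\|_F^2\leq m^2\epsilon^2.
\]
Hence $|p_i^2-X_{ii}|\leq m\epsilon$ and $|p_i^2-p_j^2|\leq4m\epsilon$. If $s$ is the sign vector of $p$, it follows that
\[
|\sqrt m\,p_i-s_i|\leq|mp_i^2-1|\leq4m^2\epsilon.
\]
Also $\|Mp\|=\|MX\|_F\leq\epsilon$. Each entry of $Ms$ thus has magnitude at most $17m^2\epsilon<2$. So $Ms=0$, a contradiction.

By the claim and \eqref{eq:S}, $A_\tau$ satisfies \eqref{eq:ball} whenever $|\tau|\leq\tau_0=\beta\epsilon$. By Lemma~\ref{lem:cubic}, these $f_{A_\tau}$ are admissible, and so $w^*\geq w_0$.

\medskip\noindent\emph{Spectral norm: the solvable case.}
Let $Ms=0$ with $s_1=1$. Let $u$ be admissible, and define $\tau$ to be the last entry of $F_r(e_1,e_1)$. By Lemma~\ref{lem:probe}, $F_r$ and $A_\tau$ differ by at most $10\delta$ in each entry at all nodes in $\{0,s_1e_1,\dots,s_me_m\}^2$.

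Put $p=s/m$, so that $\|p\|^2=1/m$. Lemma~\ref{lem:rigid} gives
\[
\|F-Q_{A_\tau}\|\leq80\sqrt D\,\delta^{1/4}\quad\text{at }(0,0),\ \tfrac12(p,p)\text{ and }(p,p).
\]
The second difference of $F$ at these three points has norm at most $2(1+\delta)\|\frac12(p,p)\|^2=(1+\delta)/m$. That of $Q_{A_\tau}$ is $\frac12Q_{A_\tau}(p,p)$. Since $N(pp^\top)=0$, we have $\|Q_{A_\tau}(p,p)\|^2=4/m^2+\tau^2/m^4$. Using $m\leq\sqrt D$, we conclude that
\[
\Big(1+\frac{\tau^2}{4m^2}\Big)^{1/2}\leq1+321\,D\delta^{1/4},\qquad\text{so}\qquad|\tau|\leq CD\delta^{1/8}.
\]

The function $u-f_{A_0}$ vanishes at $0$ and $\pm e_{r_k}$, so its second derivative in $r_k$ vanishes somewhere between these points. Its Hessian is $18$-Lipschitz, so this derivative has magnitude at most $54$ between the node $(e_1,e_1)$ and $x'$. At that node, the function vanishes and its derivative in $r_k$ is $-3\tau$. Therefore
\[
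|u(x')-f_{A_0}(x')|\leq3|\tau|h+27h^2.
\]
It follows that $w^*\leq CD\delta^{1/8}h$. This is less than $w_0/K$ for large $c_0$.

\medskip\noindent\emph{Row-sum norm.}
Now let $D=m+3$, $\beta=1/(16m^4)$, and
\[
A_\tau=(I-\beta M^\top M)\oplus\begin{pmatrix}0&\tau\\\tau&0\end{pmatrix}.
\]
The row sums of $\beta M^\top M$ are at most $1$. Thus the first block lies between $0$ and $I$ in the semidefinite order, and each of its rows $A_i$ satisfies $\|A_i\|_1^2+\|A_i\|^2\leq5$. For sign vectors $s\in\R^m$ and $s'\in\R^2$,
\begin{equation}\label{eq:rowgap}
\|A_\tau(s,s')\|^2\leq m-\beta\|Ms\|^2+2\tau^2,
\end{equation}
with equality if $Ms=0$. By Lemma~\ref{lem:row}, $[\phi_{A_0}]_\infty\leq\sqrt m$. Set
\[
L_H=(1+\delta)\sqrt m,\qquad x'=e_0+h(e_{m+1}+e_{m+2}),\qquad\tau_0=\beta,\qquad w_0=2\tau_0h^2.
\]
Sample $\phi_{A_0}$ on the stencil, on $hV$, and on $(e_0+hV)\setminus\{x'\}$. Every $\phi_{A_\tau}=\phi_{A_0}+\tau x_0p_{m+1}p_{m+2}$ fits these samples, and $\phi_{A_\tau}(x')=\tau h^2$.

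If $M$ is unsolvable, then $\|Ms\|^2\geq4$ for all $s$. By \eqref{eq:rowgap} and Lemma~\ref{lem:row}, $\phi_{A_\tau}$ is admissible for $|\tau|\leq\tau_0$. Hence $w^*\geq w_0$.

If $M$ is solvable, let $u$ be admissible and put $\tau=u(x')/h^2$. Then $u=\phi_{A_\tau}$ on $hV$ and on $e_0+hV$. By \eqref{eq:diff}, the $p$-block of $\nabla^2u(e_0)-\nabla^2u(0)$ is within $4hL_H$ of $A_\tau$ in each entry. Lemma~\ref{lem:row} gives
\[
\sqrt{m+2\tau^2}\leq L_H(1+4hD^{3/2}).
\]
Hence $|\tau|\leq CD^2\sqrt\delta$, and $w^*<w_0/K$ for large $c_0$.

\medskip
This proves \eqref{eq:gap} for both norms. Each instance has polynomially many samples, and its numerators and denominators are at most $(KD)^C$. It can be built in time polynomial in $m$ and $\log K$, and its generating cubic has $[u]_\star\leq L_H/(1+\delta)$. Both statements of the theorem follow.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:consistency}}
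\begin{proof}
Use the preceding construction with $K=2$. Add a sample at $x'$ whose value is that of the cubic with $\tau=\tau_0$. If $M$ is unsolvable, this cubic is admissible. If $M$ is solvable, the new value is at distance $w_0/2>w^*$ from the admissible value given by $\tau=0$. The enlarged data set is therefore consistent exactly when $M$ is unsolvable.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:radius}}
\begin{proof}
For positive semidefinite $\Gamma$, it is NP-hard to approximate $\max_{s\in\{\pm1\}^m}s^\top\Gamma s$ within any fixed factor below $\pi/2$ \cite{briet}. This maximum equals $\|\Gamma^{1/2}\|_{\infty\to2}^2$. A rational symmetric approximation of $\Gamma^{1/2}$, with inverse-polynomial relative error, can be computed in polynomial time. Hence $\alpha=\|A\|_{\infty\to2}$ is NP-hard to approximate within any fixed factor below $\sqrt{\pi/2}$ for rational symmetric $A\neq0$.

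Replacing $A$ by $A\oplus A$ multiplies $\alpha$ by $\sqrt2$, and ensures that $\alpha\geq\sqrt2\|A_i\|_1$ for every row. Lemma~\ref{lem:row} then gives $[\phi_A]_\infty=\alpha$. Scale the largest entry to magnitude $1$. If $A$ now has size $m$, then $1\leq\alpha\leq m^{3/2}$.

Take $D=m+1$, $L_H=1$ and $x'=(1+h)e_0$, where $m^{3/2}h$ is small. Prescribe the value zero at
\[
hv\quad\text{and}\quad\big(1+\tfrac12h^2v^\top Av\big)e_0+hv,\qquad v\in V.
\]
The functions $\pm\alpha^{-1}x_0(\frac12p^\top Ap+1-x_0)$ are admissible, so $w^*\geq2h/\alpha$.

Conversely, let $u$ be admissible, and put
\[
g=\partial_0u(e_0),\qquad R=1+|g|+\max_{0\leq i\leq m}|\partial_0\partial_iu(e_0)|.
\]
Each $v\in V$ has $\|v\|_1\leq2$ and $|v^\top Av|\leq4$. Between $e_0+hv$ and the corresponding sample we thus have $\partial_0u=g+O(hR)$, which gives
\begin{equation}\label{eq:surface}
u(e_0+hv)=-\tfrac12gh^2v^\top Av+O(h^3R).
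\end{equation}
For $i\geq1$, use
\[
\partial_iu(x)=\frac{4u(x+he_i)-3u(x)-u(x+2he_i)}{2h}+O(h^2)
\]
at $0$ and at $e_0$. Both derivatives are $O(h^2R)$, so $\partial_0\partial_iu(e_0)=O(1+h^2R)$. From $u(0)=u(e_0)=0$ we also get $\partial_0^2u(e_0)=2g+O(1)$. For small $h$, therefore, $R\leq C(1+|g|)$.

By \eqref{eq:diff} and \eqref{eq:surface}, the $p$-block of $\nabla^2u(e_0)-\nabla^2u(0)$ equals $-gA$ up to $O(hR)$ in each entry. Lemma~\ref{lem:row} gives
\[
\alpha|g|\leq1+Cm^{3/2}h(1+|g|).
\]
Since $\alpha\geq1$, it follows that $|g|=O(1)$ and $\alpha|g|\leq1+Cm^{3/2}h$. Finally, $|u(x')|\leq h|g|+Ch^2$ and $\alpha\leq m^{3/2}$, so
\[
\frac{2h}\alpha\leq w^*\leq\frac{2h}\alpha\big(1+Cm^{3/2}h\big).
\]
Choose $h$ to be a sufficiently small rational multiple of $m^{-2}$. A $K$-approximation of $w^*$ then approximates $\alpha$ within a fixed factor below $\sqrt{\pi/2}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sdp}}
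\begin{proof}
A symmetric matrix $P$ is \emph{copositive} if $y^\top Py\geq0$ for all $y\geq0$. We use two published facts. The cone of $5\times5$ copositive matrices has no semidefinite description \cite{bodirsky}. Sets with such a description are closed under affine images and preimages, conic hulls \cite{netzer}, and closures \cite{gouveia}.

Take $m=5$ and $k=D-12\geq15$. For $G\in\R^{5\times5}$, let $A_G(p,q)$ consist of the five entries of $G(p\circ q)$, then the ten numbers $p_iq_j+p_jq_i$ ($i<j$), and then zeros. Let $\mathcal G$ be the set of $G$ for which $A_G$ satisfies \eqref{eq:ball}. Since
\[
\sum_{i<j}(p_iq_j+p_jq_i)^2=\|p\|^2\|q\|^2+(p^\top q)^2-2\|p\circ q\|^2,
\]
we have $G\in\mathcal G$ exactly when
\begin{equation}\label{eq:G}
\|G(p\circ q)\|^2-2\|p\circ q\|^2\leq1-(p^\top q)^2\quad\text{for all unit }p,q.
\end{equation}
In particular, $0\in\mathcal G$.

Sample $f_{A_0}$ at all probe points where $r_lp_iq_i=0$ for all $l,i\leq5$. Every $f_{A_G}$ fits these samples, and it is admissible for $G\in\mathcal G$ by Lemma~\ref{lem:cubic}. The only incomplete probes are those in directions $d_1,\dots,d_5$ at the nodes $(\pm e_i,\pm e_i)$. Let $x'$ have $q=(\frac15,\dots,\frac15)\in B$ and all other coordinates zero.

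Let $u$ be any admissible function. By Lemma~\ref{lem:rigid} with $\delta=0$, on $B\times B$ we have $F_a=\|p\|^2$ and $F_b=\|q\|^2$, and $F_r$ is affine in each variable. By Lemma~\ref{lem:probe}, $F_r$ vanishes at the nodes with $v=0$ or $v'=0$, so it is bilinear. The same lemma shows that $F_r(e_i,e_j)=A_0(e_i,e_j)$, except possibly in the first five entries when $i=j$. Thus $F=Q_{A_G}$ on $B\times B$ for some $G$.

The Jacobian of $F$ is $2$-Lipschitz, so $\|Q_{A_G}(p,q)\|\leq\|p\|^2+\|q\|^2$, first near the origin and then everywhere by homogeneity. For unit $p,q$, this says $2+\|A_G(p,q)\|^2\leq4$. Hence $G\in\mathcal G$. Differentiating $F_r$ in $p$ gives
\[
\partial_{r_l}\partial_{p_i}u(x')=-\tfrac35G_{li},\qquad l,i\leq5.
\]
So $\mathcal G$ is a linear image of $\mathcal T^*$.

Suppose that $\mathcal T^*$ has a semidefinite description. Then so does the closed conic hull $\mathcal K$ of
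\[
\{P=P^\top:\sqrt2(I-P)\in\mathcal G\}.
\]
For $G=\sqrt2(I-\epsilon P)$ and $y=p\circ q$, condition \eqref{eq:G} reads
\begin{equation}\label{eq:cop}
1-(p^\top q)^2+4\epsilon\,y^\top Py-2\epsilon^2\|Py\|^2\geq0\quad\text{for all unit }p,q.
\end{equation}
Taking $q=p$ shows that every matrix in $\mathcal K$ is copositive.

Conversely, suppose that $y^\top Py>0$ for all nonzero $y\geq0$. Then $y^\top Py$ is bounded below by a positive constant on a neighbourhood of the compact set of unit pairs with $q=\pm p$. Outside this neighbourhood, $1-(p^\top q)^2$ is bounded below by a positive constant. Hence \eqref{eq:cop} holds for small $\epsilon>0$, and $P\in\mathcal K$. Such matrices are dense in the copositive cone, so $\mathcal K$ equals that cone. This contradicts \cite{bodirsky}.
\end{proof}

\end{document}
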